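# Minimax prediction regions in linear regression with outliers and an arbitrary design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction regions for a clean future response in Gaussian linear regression with $p\ge2$ coefficients, unknown residual scale $\sigma_0$ and an arbitrary distribution of the predictors. The sample comes from a gross-error neighborhood of known size $\epsilon$, bounded away from $1/2$. Coverage and length are averaged over the predictors and guaranteed with a fixed confidence.

Intervals have infinite worst-case length once the allowed miscoverage $\alpha\le1/4$ is below $\epsilon/(1-\epsilon)$. For general regions we show that the minimax length is of order $\sigma_0(q_\alpha+\epsilon^2/\alpha)$, where $q_\alpha$ is the two-sided normal quantile. This holds when $n$ exceeds a constant times $p\log n/\alpha$, which is necessary up to the logarithm. As $\epsilon\to0$ with $p\log n=o(n\alpha)$, the length of the interval with known parameters is attainable asymptotically if and only if $\epsilon^2=o(\alpha q_\alpha)$. Our region combines a robust residual scale with a mixture of regression fits. A variant applies to any error distribution, given a bound on a quantile of the absolute errors.

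*Keywords:* robust scale, prediction region, gross-error model, minimax length, predictive density

*2020 MSC:* 62F35, 62J05, 62F25

## 1. Introduction

A robust prediction interval is usually a fitted value plus or minus a multiple of a robust residual scale. Van Aelst, Willems and Zamar (2013) give such intervals as one reason for studying scale estimators. They show that the maxbias of S, $\tau$ and MM-scales is the same for every distribution of the predictors, whereas that of the regression fit is not. This raises the question whether prediction itself admits design-free guarantees, and how long the resulting regions must be.

Inference that is valid over a full contamination neighborhood was developed for location and simple regression parameters by Fraiman, Yohai and Zamar (2001) and Adrover, Salibián-Barrera and Zamar (2004). Conformal methods can preserve coverage by adjusting the level of a residual quantile (Cauchois et al., 2024; Clarkson et al., 2024). However, outliers control that quantile when they are more frequent than the permitted prediction errors. List-decodable regression returns several fits, under anti-concentration conditions on the predictors (Karmalkar, Klivans and Kothari, 2019; Raghavendra and Yau, 2020).

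The closest design-free results concern classification. Kearns and Li (1993) showed that a fraction $\epsilon$ of outliers can force an error rate $\epsilon/(1-\epsilon)$. Cesa-Bianchi et al. (1999) studied the gain from randomized predictions, and Balcan et al. (2022) characterized the points at which a prediction can be certified.

The barrier of Kearns and Li carries over to prediction intervals. For instance, 95% intervals have unbounded worst-case length under 10% contamination. We show that general regions pass this barrier, and that their critical miscoverage is of order $\epsilon^2$, up to a logarithmic factor, rather than $\epsilon$. The main result is Theorem 5. To our knowledge, neither the upper nor the lower bound behind it was known.

Consider the model
$$y=x^t\beta_0+\sigma_0u,\qquad x=(1,z^t)^t\in\mathbb R^p,\quad p\ge2. \tag{1}$$
Write $G_0$ for the law of $x$ and $H_0$ for the law of $(x,y)$. We observe $n$ independent pairs $(x_i,y_i)$ from some $H$ in
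$$\mathcal H_\epsilon=\{(1-\epsilon)H_0+\epsilon H^*: H^*\text{ arbitrary}\}.$$
Equivalently, $H\ge(1-\epsilon)H_0$ as measures. Except in Section 5, we make two assumptions.

**(A1)** The error $u$ is standard normal and independent of $x$. The parameters $\beta_0$, $\sigma_0>0$ and $G_0$ are unknown and unrestricted.

**(A2)** $0<\epsilon\le\epsilon_0<1/2$, $\;0<\alpha\le1/4$ and $0<\delta\le1/5$.

The letters $c,C$ denote positive constants that depend only on $\epsilon_0$ and may change from line to line. We put
$$q_a=\Phi^{-1}(1-a/2),\qquad d=p\log n+\log(1/\delta).$$
Note that $q_\alpha$ is of order $\sqrt{\log(1/\alpha)}$.

A region $R$ is a measurable set of pairs $(x,y)$. Its section at $x$ is $R(x)$, with Lebesgue measure $|R(x)|$. The miscoverage and standardized length of $R$ are
$$\mathrm{err}(R)=H_0\{y\notin R(x)\},\qquad \mathrm{len}(R)=E_{G_0}|R(x)|/\sigma_0 .$$
A procedure $\hat R_n$ is *valid* if $P_H\{\mathrm{err}(\hat R_n)\le\alpha\}\ge1-\delta$ for every $H_0$ and every $H\in\mathcal H_\epsilon$. The *minimax length* $L_n$ is the infimum of the numbers $L$ for which some valid procedure satisfies $P_H\{\mathrm{len}(\hat R_n)\le L\}\ge1-\delta$ for all such $H_0$ and $H$. No equivariance is imposed. With known parameters, the optimal length is $2q_\alpha$.

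**Example 1 (Strips).** The strip $S(v,t)=\{(x,y):|y-x^tv|\le t\}$ has half-width $t$. Combining a regression estimator with a multiple of any generalized M-scale gives a strip.

**Example 2 (A rare category).** Let $z$ indicate a category whose probability is of order $\epsilon$. Outliers can create several clusters of responses in that category, and any one of them may be the clean cluster. A valid region must cover all clusters that are heavy enough. An interval must also cover the gaps between them.

Section 2 determines what intervals can achieve. Section 3 constructs a robust predictive density. Section 4 turns it into a region of optimal order, and Section 5 treats other error distributions. Proofs are in Section 6, the Appendix.

## 2. Residual scale and prediction intervals

Let $H_m$ be the empirical distribution of the first $m=\lfloor n/2\rfloor$ observations. Let $Q$ be the half-width of the narrowest strip with $H_m$-mass at least $1/2$. This is the least median of squares scale (Rousseeuw, 1984), that is, the S-scale with a step loss and no consistency factor. Put
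$$r=14\sqrt{d/n},\qquad \kappa=\frac{1/2-\epsilon-r}{1-\epsilon},\qquad \hat s=\frac{Q}{q_{1-\kappa}}.$$
The following is a finite-sample form of the design-free maxbias property of S-scales.

**Lemma 1.** *Suppose that (A1)–(A2) hold and $n\ge Cd$. For $H\in\mathcal H_\epsilon$, the event*
$$\sup_{v,t}|H_m(S(v,t))-H(S(v,t))|\le r \tag{2}$$
*has probability at least $1-\delta/4$. On this event,*
$$c\sigma_0\le Q\le C\sigma_0,\qquad \sigma_0\le\hat s\le\{1+C(\epsilon+r)\}\sigma_0. \tag{3}$$

Even an accurate scale does not rescue intervals at high coverage. Part (ii) below adapts the argument of Kearns and Li (1993).

**Theorem 1.** *Suppose that (A1)–(A2) hold.*

*(i) Let $n\ge Cd$ and $\alpha'=\alpha-(\epsilon+2r)/(1-\epsilon)>0$. The narrowest strip with $H_m$-mass at least $(1-\epsilon)(1-\alpha)+\epsilon+r$ is valid. On the event (2), its standardized length is at most $2q_{\alpha'}$.*

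*(ii) Let $\alpha<\epsilon/(1-\epsilon)$, and let $\hat R_n$ be a valid procedure whose sections are intervals. For every $L$ there are $H_0$ and $H\in\mathcal H_\epsilon$ with $P_H\{\mathrm{len}(\hat R_n)>L\}\ge1-2\delta$.*

Part (ii) holds for every $n$, even if $\sigma_0$ is known. It allows the center and width of the interval to be arbitrary functions of $x$.

## 3. A robust predictive density

Let $f(y|x)$ be the conditional density under (1). We estimate it by a mixture of normal regression densities.

The following population calculation motivates this choice. A maximizer $g$ of $E_H\log g(y|x)$ over all such mixtures satisfies the first-order condition $E_H(f/g)\le1$ (Lindsay, 1983; Li, 1999). Since $H\ge(1-\epsilon)H_0$, it follows that
$$E_{G_0}\int\frac{(f-g)^2}{g}\,dy=E_{H_0}(f/g)-1\le\frac{\epsilon}{1-\epsilon}. \tag{4}$$
The estimate is in the denominator, so it can rarely be much smaller than the true density. This is the property that high coverage requires.

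For finite samples we use a bounded version of this divergence (see Györfi and Vajda, 2001). For $0<\gamma\le1/2$ and a conditional density $g$, define
$$D_\gamma(x;g)=\int\frac{\{f(y|x)-g(y|x)\}^2}{(1-\gamma)g(y|x)+\gamma f(y|x)}\,dy,\qquad \mathcal D_\gamma(g)=E_{G_0}D_\gamma(x;g).$$
As $\gamma\downarrow0$, $(1-\gamma)\mathcal D_\gamma(g)$ increases to the left side of (4). By the Cauchy–Schwarz inequality, the total variation distance satisfies
$$4\,\mathrm{TV}\{f(\cdot|x),g(\cdot|x)\}^2\le D_\gamma(x;g). \tag{5}$$

The estimator is built in two steps. It may be defined arbitrarily when $Q=0$.

*Step 1: candidate fits.* Take a nonempty set $I\subset\{1,\dots,m\}$ for which $(x_i)_{i\in I}$ is linearly independent, and integers $j_i$ with $|j_i|\le n^3$. Let $v$ be the minimum-norm solution of
$$x_i^tv=y_i+j_iQ/n^2,\qquad i\in I.$$
Take $s=jQ/n^2$ with $j\in\{1,\dots,n^3\}$. Let $k_1,\dots,k_N$ be the conditional densities of all the laws $N(x^tv,s^2)$ obtained in this way. For $n\ge3$ we have $N\le n^{7p}$.

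*Step 2: weights.* Start from $w_{m+1}(l)=1/N$. For $i=m+1,\dots,n$, put $g_i=\sum_lw_i(l)k_l$ and
$$w_{i+1}(l)=w_i(l)\left\{1-\gamma+\gamma\,\frac{k_l(y_i|x_i)}{g_i(y_i|x_i)}\right\}. \tag{6}$$
The weights remain positive and sum to one. The estimator is
$$\hat f=\frac1{n-m}\sum_{i=m+1}^ng_i. \tag{7}$$

Update (6) is the predictive recursion of Newton and Zhang (1999) with a constant step. It is also the Soft-Bayes rule of Orseau, Lattimore and Legg (2017). What we add is its guarantee under contamination.

**Theorem 2.** *Suppose that (A1)–(A2) hold, $0<\gamma\le1/2$ and $0\le\eta\le\epsilon_0$.*

*(i) Let $n\ge Cd$ and $H\in\mathcal H_\eta$. With probability at least $1-\delta$, (2) holds and*
$$\mathcal D_\gamma(\hat f)\le\frac{1}{(1-\gamma)^2}\,\frac{\eta}{1-\eta}+\frac{Cd}{\gamma n}. \tag{8}$$

*(ii) For every $n$, every conditional density estimator $\hat g$ and every $b<\eta/(1-\eta)$, there are $H_0$ and $H\in\mathcal H_\eta$ with $P_H\{\mathcal D_\gamma(\hat g)>b\}\ge1/2$.*

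The estimator $\hat f$ does not use $\eta$. When $\gamma\to0$ and $d/(\gamma n)\to0$, it therefore attains the exact minimax value $\eta/(1-\eta)$ at every level $\eta\le\epsilon_0$.

## 4. Optimal prediction regions

Compute $\hat f$ with
$$\gamma=\min\left\{\frac12,\ \frac{\alpha}{640\,\epsilon}\right\}.$$
Let $\hat\mu(x)$ be the median of $\hat f(\cdot|x)$, and put
$$\hat V(x,y)=\int e^{-(y-w)^2/\hat s^2}\hat f(w|x)\,dw.$$
Our region is the union of a central interval and a level set:
$$\hat R_n(x)=\{y:|y-\hat\mu(x)|\le(q_{\alpha/2}+1)\hat s\}\ \cup\ \{y:\hat V(x,y)\ge\gamma\}. \tag{9}$$
Density level sets are a familiar choice for uncontaminated data (Lei and Wasserman, 2014). Here the level set protects against the possibility that the central interval is far from the true regression value.

The choice of $\gamma$ can be understood from Example 2. Suppose the mixture gives weight $W(x)$ to the clean cluster. Then (4) says roughly that $E\{1/W(x)-1\}\lesssim\epsilon$. Discarding clusters of weight below $\gamma$ loses the clean one with probability of order at most $\gamma\epsilon$. On average it retains at most of order $\epsilon/\gamma$ false clusters. Taking $\gamma\asymp\alpha/\epsilon$ gives the term $\epsilon^2/\alpha$.

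**Theorem 3.** *Suppose that (A1)–(A2) hold and $n\ge Cd/\alpha$. Let $0\le\eta\le\epsilon$ and $H\in\mathcal H_\eta$. With probability at least $1-\delta$, the region (9) has all the following properties.*

*(i) $\mathrm{err}(\hat R_n)\le\alpha$.*

*(ii) Its mean and maximal lengths satisfy*
$$\mathrm{len}(\hat R_n)\le C\left(q_\alpha+\frac{\epsilon\eta}{\alpha}+\frac{\epsilon^2d}{\alpha^2n}\right),\qquad \sup_x|\hat R_n(x)|\le C\sigma_0\left(q_\alpha+\frac\epsilon\alpha\right).$$

*(iii) If $\alpha\le\epsilon$, then $\hat R_n(x)$ is contained in an interval of length $Cq_\alpha\sigma_0$, except on a set of $G_0$-probability at most $C\epsilon^2/\alpha$.*

Here $\epsilon$ is the contamination level guarded against, and $\eta$ is the level actually present. The next theorem shows that the terms $q_\alpha$, $\epsilon\eta/\alpha$, $\epsilon/\alpha$ and $\epsilon^2/\alpha$ in these bounds are unavoidable.

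**Theorem 4.** *Suppose that (A1)–(A2) hold, and let $\hat R_n$ be any valid procedure.*

*(i) Let $0\le\eta\le\epsilon$ and $k=\lfloor\eta/(4\alpha)\rfloor$. There are $H_0$ and $H\in\mathcal H_\eta$ such that, with probability at least $1-3\delta$,*
$$\mathrm{len}(\hat R_n)\ge(2-\epsilon)\,q_{\alpha/(1-\epsilon/2)}+\frac{\epsilon k}4,\qquad \sup_x|\hat R_n(x)|\ge\frac{k\sigma_0}2. \tag{10}$$

*(ii) Suppose that the sections of $\hat R_n$ are intervals, $\alpha\le\epsilon/4$ and $p-1\ge\min\{\epsilon/(4\alpha),2/\epsilon\}$. For every $M$ there are $H_0$ and $H\in\mathcal H_\epsilon$ such that, with probability at least $1-3\delta$,*
$$G_0\{x:|\hat R_n(x)|\ge M\sigma_0\}\ge\min\left\{\frac{\epsilon^2}{32\alpha},\frac14\right\}.$$

Thus the convex hulls of the sections of (9) are valid intervals of ordinary length for most $x$ whenever $\epsilon^2\ll\alpha\le\epsilon$. Under the conditions of Theorem 4(ii), their exceptional set has the smallest possible order.

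**Theorem 5 (Minimax length).** *Suppose that (A1)–(A2) hold.*

*(i) If $n\ge Cd/\alpha$, then*
$$c\left(q_\alpha+\frac{\epsilon^2}{\alpha}\right)\le L_n\le C\left(q_\alpha+\frac{\epsilon^2}{\alpha}\right).$$

*(ii) If $n\le(p-1)/(32\alpha)$, then $L_n=\infty$.*

*(iii) Let $p,\epsilon,\alpha,\delta$ vary with $n$, with $\epsilon\to0$ and $d/(n\alpha)\to0$. Then*
$$\frac{L_n}{2q_\alpha}\to1\quad\text{if and only if}\quad\frac{\epsilon^2}{\alpha q_\alpha}\to0.$$

For example, take $\alpha=\epsilon^{3/2}$ in (iii). Every valid interval procedure then has infinite worst-case length. The region (9) is asymptotically as short as the interval that uses the true $\beta_0$ and $\sigma_0$.

**Remark 1.** We have not determined the sharp constant of $\epsilon^2/\alpha$, and a factor $\log n$ separates the sample sizes in (i) and (ii) for fixed $\delta$. The numerical constants in (9) are conservative, and the construction uses $n^{O(p)}$ fits. The theorems concern attainable accuracy and do not provide a fast algorithm.

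## 5. Other error distributions

The quadratic dependence on $\epsilon$ does not come from normality. The next result allows any clean distribution, including skewed and heteroscedastic errors.

**Theorem 6.** *Let $0\le\epsilon\le1/2$, $0<\alpha\le1/4$, $0<\delta\le1/5$ and $t>0$ be given, with $n\ge Cd/\alpha$. There is a procedure $\hat R_n$ with the following property. Let $H_0$ be any distribution of $(x,y)$ such that $H_0(S(\beta_0,t))\ge1-\alpha/4$ for some $\beta_0$, and let $H\in\mathcal H_\epsilon$. Then, with probability at least $1-\delta$,*
$$\mathrm{err}(\hat R_n)\le\alpha,\qquad E_{G_0}|\hat R_n(x)|\le Ct\left(1+\frac{\epsilon^2}{\alpha}\right).$$
*Here the constants $C$ are absolute.*

The bound $t$ must be supplied, since large clean errors cannot be distinguished from outliers without information on the tails. In Sections 2–4, the known error shape and the robust residual scale provide that information. For normal errors, Theorem 3 also removes a factor $q_\alpha$ from the term $\epsilon^2/\alpha$.

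## 6. Appendix

**Proof of Lemma 1.** A strip is the intersection of two halfspaces in the space of $(y,z)\in\mathbb R^p$. Hence strips have at most $(j+1)^{2(p+1)}$ traces on $j$ points, and at most $n^{6p}$ traces on $2m$ points. The inequality of Vapnik and Chervonenkis (1971) bounds the probability that (2) fails by $4n^{6p}e^{-mr^2/8}$. Since $m\ge n/3$, this is at most $4n^{6p}e^{-8d}\le\delta/4$.

Assume (2). The strip $S(\beta_0,\sigma_0q_\kappa)$ has $H$-mass at least $(1-\epsilon)(1-\kappa)=1/2+r$, so $Q\le\sigma_0q_\kappa$. The strip defining $Q$ has $H_0$-mass at least $\kappa$. By symmetry and unimodality of the errors, that mass is at most $P(\sigma_0|u|\le Q)$. Hence $Q\ge\sigma_0q_{1-\kappa}$.

For $n\ge Cd$ we have $(1-2\epsilon_0)/4\le\kappa\le1/2$. Also $1-2\kappa=(\epsilon+2r)/(1-\epsilon)$. Since $\log q_a$ is Lipschitz on compact subsets of $(0,1)$, (3) follows. ∎

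All lower bounds use $\sigma_0=1$ and the design points $x^0=(1,0^t)^t$ and $x^j=(1,e_j^t)^t$, $1\le j\le p-1$, where the $e_j$ are the coordinate vectors. The regression values at these points can be chosen freely. We write $P_{j,b}$ for the law under which $x=x^j$ and $y\sim N(b,1)$.

**Proof of Theorem 1.** (i) On (2), the selected strip has $H$-mass at least $(1-\epsilon)(1-\alpha)+\epsilon$, and hence $H_0$-mass at least $1-\alpha$. The strip $S(\beta_0,\sigma_0q_{\alpha'})$ has $H_m$-mass at least
$$(1-\epsilon)(1-\alpha')-r=(1-\epsilon)(1-\alpha)+\epsilon+r.$$
The selected strip is therefore no wider.

(ii) Put $\Delta=\epsilon/(1-\epsilon)$ and
$$H=(1-2\epsilon)P_{0,0}+\epsilon P_{1,0}+\epsilon P_{1,M}. \tag{11}$$
This law belongs to the neighborhoods of both central models $(1-\Delta)P_{0,0}+\Delta P_{1,b}$, $b\in\{0,M\}$. With probability at least $1-2\delta$, the interval $\hat R_n(x^1)$ thus has mass at least $a=1-\alpha/\Delta>0$ under both $N(0,1)$ and $N(M,1)$. Its length is then at least $M-2q_a$, so $\mathrm{len}(\hat R_n)\ge\Delta(M-2q_a)$. Take $M$ large. ∎

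Theorem 2 needs two lemmas. The first uses a sample compression argument in the manner of Littlestone and Warmuth (1986).

**Lemma 2.** *Under the conditions of Theorem 2(i), with probability at least $1-3\delta/4$, (2) holds and some candidate $k_l$ satisfies*
$$\tau:=E_{G_0}\mathrm{TV}\{f(\cdot|x),k_l(\cdot|x)\}\le Cd/n.$$

**Proof of Lemma 2.** Generate each observation from $H_0$ with probability $1-\eta\ge1/2$, and call it clean in that case. For $I\subset\{1,\dots,m\}$ with $|I|\le p$, let
$$\Pi_I=\Big\{\sum_{i\in I}a_ix_i:\ |a_i|\le1\Big\},\qquad \Pi_\emptyset=\{0\}.$$
Put $\tau_0=16d/n$. We may assume $\tau_0<1$ and $m-p\ge n/4$.

Fix $I$ and condition on $(x_i)_{i\in I}$. If $G_0(\Pi_I)<1-\tau_0$, each other observation is clean with predictor outside $\Pi_I$ with probability at least $\tau_0/2$. There are at most $n^p$ sets $I$. So, except with probability $n^pe^{-(m-p)\tau_0/2}\le\delta/4$, every $\Pi_I$ that contains all clean $x_i$, $i\le m$, satisfies $G_0(\Pi_I)\ge1-\tau_0$. Since $G_0(\Pi_\emptyset)=0$, there is then at least one clean observation.

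By Lemma 1 with $\epsilon=\epsilon_0$, on (2) we have $\sigma_0/A\le Q\le A\sigma_0$, where $A$ depends only on $\epsilon_0$. All clean errors satisfy $|u_i|\le n/A$, except with probability $ne^{-n^2/(2A^2)}\le\delta/4$. Work on the intersection of these three events.

Among the clean $x_i$, $i\le m$, choose a basis $(x_i)_{i\in I}$ of their span with maximal volume. By Cramer's rule, all these clean predictors lie in $\Pi_I$. Let $j_i$ be an integer nearest to $-n^2\sigma_0u_i/Q$, so that $|j_i|\le n^3$. The resulting $v$ satisfies $|x_i^t(v-\beta_0)|\le Q/n^2$ for $i\in I$. Consequently,
$$|x^t(v-\beta_0)|\le pQ/n^2\le A\sigma_0/n\qquad\text{for }x\in\Pi_I.$$
The grid of scales contains some $s\in[\sigma_0,\sigma_0+Q/n^2]$. For $s\ge\sigma_0$,
$$\mathrm{TV}\{N(a,s^2),N(b,\sigma_0^2)\}\le(|a-b|+s-\sigma_0)/\sigma_0.$$
Hence $\tau\le\tau_0+2A/n$. ∎

For $a\ge0$ and $b>0$, put
$$\Psi(a,b)=\frac{a}{(1-\gamma)a+\gamma b},\qquad \Psi(a,0)=\frac1{1-\gamma}.$$
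This function is concave in $a$ and bounded by $1/(1-\gamma)$. The next lemma uses an exponential inequality of a kind that is standard in density estimation (see Zhang, 2006).

**Lemma 3.** *Let $k_1,\dots,k_N$ be any fixed nonnegative functions of $(x,y)$. Define $\hat f$ by (6)–(7), leaving the weights unchanged when the denominator in (6) is zero. For any $H$, any fixed $l$ and any $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$E_H\Psi(\hat f,k_l)\ge1-\frac{\log(N/\zeta)}{n-m},$$
*where the expectation is over a new observation.*

**Proof of Lemma 3.** Let $Z_i$ be $\Psi(g_i,k_l)$ evaluated at observation $i$. Its conditional mean given the past is $a_i=E_H\Psi(g_i,k_l)>0$. By (6), $Z_i\ge w_i(l)/w_{i+1}(l)$. This also holds when $g_i$ vanishes at the observation, because $k_l$ then vanishes too. Multiplying gives $\prod_iZ_i\ge1/N$.

The product $\prod_i(Z_i/a_i)$ has mean one, so it is at most $1/\zeta$ with probability at least $1-\zeta$. On that event,
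$$\sum_i(1-a_i)\le-\sum_i\log a_i\le\log(N/\zeta).$$
By concavity, $E_H\Psi(\hat f,k_l)$ is at least the average of the $a_i$. ∎

**Proof of Theorem 2.** (i) Condition on the first $m$ observations, on the event of Lemma 2. Fix $x$ and a density $g$, and put $h=(1-\gamma)g+\gamma f$. Dividing the identity
$$\{\gamma g+(1-\gamma)f\}h-fg=\gamma(1-\gamma)(f-g)^2$$
by $h$ and integrating gives
$$\int f\,\Psi(g,f)\,dy=1-\gamma(1-\gamma)D_\gamma(x;g).$$
We have $0\le\Psi\le1/(1-\gamma)$. Also, $b\mapsto b\Psi(a,b)$ is nondecreasing with slope at most $1/(1-\gamma)$. These two facts give, in turn,
$$\int f\,\Psi(g,k_l)\le\int k_l\Psi(g,k_l)+\frac{\mathrm{TV}(f,k_l)}{1-\gamma}\le\int f\,\Psi(g,f)+\frac{2\,\mathrm{TV}(f,k_l)}{1-\gamma}.$$
Apply Lemma 3 with $\zeta=\delta/4$, and bound $\Psi$ by $1/(1-\gamma)$ under $H^*$. We obtain
$$1-\frac{\log(4N/\delta)}{n-m}\le(1-\eta)\left\{1-\gamma(1-\gamma)\mathcal D_\gamma(\hat f)+\frac{2\tau}{1-\gamma}\right\}+\frac\eta{1-\gamma}.$$
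Rearranging gives
$$(1-\eta)\gamma(1-\gamma)\mathcal D_\gamma(\hat f)\le\frac{\eta\gamma}{1-\gamma}+\frac{Cd}n,$$
which proves (8). The total failure probability is at most $\delta$.

(ii) Use (11) with $\eta$ in place of $\epsilon$. One of the two half-lines with endpoint $M/2$ has $\hat g(\cdot|x^1)$-mass at most $1/2$. For the central model whose regression value lies in that half-line, (5) gives
$$\mathcal D_\gamma(\hat g)\ge\frac\eta{1-\eta}\{2\Phi(M/2)-1\}^2.$$
For one of the two models this occurs with probability at least $1/2$. Take $M$ large. ∎

**Proof of Theorem 3.** Work on the event of Theorem 2(i). Since $\mathcal H_\eta\subset\mathcal H_\epsilon$, (3) holds. Write $D(x)=D_\gamma(x;\hat f)$ and $\mu=x^t\beta_0$. By (8),
$$\mathcal D:=E_{G_0}D(x)\le8\eta+\frac{Cd}{\gamma n}. \tag{12}$$

*Coverage.* Suppose first that $D(x)\le1/4$. By (5), the distribution functions of $f(\cdot|x)$ and $\hat f(\cdot|x)$ differ by at most $1/4$. Hence
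$$|\hat\mu(x)-\mu|\le\Phi^{-1}(3/4)\sigma_0\le\sigma_0. \tag{13}$$
The central interval in (9) then contains $[\mu-q_{\alpha/2}\sigma_0,\mu+q_{\alpha/2}\sigma_0]$. The conditional miscoverage is at most $\alpha/2$.

For arbitrary $x$, put $h=(1-\gamma)\hat f+\gamma f$ and $K_y(w)=e^{-(y-w)^2/\hat s^2}$. Then
$$\int f^2/h=1+(1-\gamma)^2D(x)\le1+D(x),\qquad \int K_yh\le\hat V(x,y)+\gamma.$$
Write $y=\mu+\sigma_0u$. Since $\hat s\ge\sigma_0$, a Gaussian integral gives $\int f\sqrt{K_y}\ge2^{-1/2}e^{-u^2/4}$. By the Cauchy–Schwarz inequality,
$$\tfrac12e^{-u^2/2}\le\{1+D(x)\}\{\hat V(x,y)+\gamma\}.$$
Thus $y\notin\hat R_n(x)$ implies $e^{-u^2/2}<4\gamma\{1+D(x)\}$. Because $P(|u|>a)\le e^{-a^2/2}$ for $a\ge0$, the conditional miscoverage is at most $4\gamma\{1+D(x)\}$. When $D(x)>1/4$, this is at most $20\gamma D(x)$.

Combining the two cases with (12),
$$\mathrm{err}(\hat R_n)\le\frac\alpha2+160\gamma\epsilon+\frac{Cd}n\le\alpha$$
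by the choice of $\gamma$ and the condition on $n$. This proves (i).

*Length.* Put $\psi=(f-\hat f)^2/h$, so that $\int\psi=D(x)$. Where $\hat f>2f$ we have $h\le\hat f$, and hence $\psi\ge\hat f/4$. Thus $\hat f\le2f+4\psi$ everywhere. Moreover,
$$\int K_yf\le\exp\left\{-\frac{(y-\mu)^2}{\hat s^2+2\sigma_0^2}\right\}\le\exp\left\{-\frac{(y-\mu)^2}{3\hat s^2}\right\}.$$
Let $t_0=q_{\alpha/2}+1$ and $t_1=\sqrt{3\log(4/\gamma)}$. For $|y-\mu|>t_1\hat s$ we have $2\int K_yf<\gamma/2$. Therefore
$$\hat R_n(x)\subset\{|y-\hat\mu(x)|\le t_0\hat s\}\cup\{|y-\mu|\le t_1\hat s\}\cup B(x), \tag{14}$$
where $B(x)=\{y:\int K_y\psi\ge\gamma/8\}$.

Since $\int K_y(w)\,dy=\sqrt\pi\,\hat s$, Markov's inequality gives
$$|B(x)|\le15\hat sD(x)/\gamma,\qquad |\{y:\hat V(x,y)\ge\gamma\}|\le\sqrt\pi\,\hat s/\gamma. \tag{15}$$
Now $1/\gamma\le2+640\epsilon/\alpha$, so both $t_0$ and $t_1$ are at most $Cq_\alpha$. By (12),
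$$\frac{\mathcal D}{\gamma}\le C\left(\eta+\frac dn+\frac{\epsilon\eta}\alpha+\frac{\epsilon^2d}{\alpha^2n}\right). \tag{16}$$
Together with (3), these bounds prove (ii).

If $D(x)<\gamma/8$, then $B(x)$ is empty and (13) holds. By (14), $\hat R_n(x)$ lies in an interval of length $Cq_\alpha\sigma_0$. The remaining $x$ have probability at most $8\mathcal D/\gamma$. When $\alpha\le\epsilon$, every term in (16) is at most $C\epsilon^2/\alpha$. This proves (iii). ∎

**Proof of Theorem 4.** Take $M\ge4$ and positive integers $J,k$ with
$$J\le p-1,\qquad J\epsilon\le2,\qquad Jk\le\eta/(4\alpha).$$
Let $H_0$ have $\beta_0=0$. Its design gives mass $\epsilon/2$ to each of $x^1,\dots,x^J$, and the remaining mass to $x^0$. Put
$$H=\Big(1-\frac\eta2\Big)H_0+\frac{\eta}{2Jk}\sum_{j=1}^J\sum_{l=1}^kP_{j,lM}\in\mathcal H_\eta .$$
For each pair $(j,l)$, the law
$$H^{jl}=2\alpha P_{j,lM}+(1-2\alpha)H_0(\,\cdot\mid x\ne x^j)$$
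also satisfies (1). We have $H\ge(1-\epsilon)H^{jl}$, because
$$\frac{\eta}{2Jk}\ge2\alpha,\qquad \frac{1-\epsilon}{1-\epsilon/2}\le1-\frac\epsilon2\le1-\frac\eta2 .$$
So $H$ lies in the $\epsilon$-neighborhood of every $H^{jl}$.

Call $(j,l)$ *covered* if $\hat R_n(x^j)$ has $N(lM,1)$-mass at least $1/2$. By validity for $H^{jl}$, each pair is covered with probability at least $1-\delta$. By Markov's inequality, at least half the pairs are covered with probability at least $1-2\delta$. With probability at least $1-3\delta$, the miscoverage under $H_0$ is also at most $\alpha$. Work on this event.

(i) Take $J=1$ and $k=\lfloor\eta/(4\alpha)\rfloor$. If $k=0$, take $H=H_0$ and omit the pairs. The set $\hat R_n(x^0)$ has standard normal mass at least $1-\alpha/(1-\epsilon/2)$, so its measure is at least $2q_{\alpha/(1-\epsilon/2)}$. For each covered pair $(1,l)$,
$$|\hat R_n(x^1)\cap(lM-2,lM+2)|\ge\sqrt{2\pi}\,\{1/2-P(|u|>2)\}>1.$$
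These intervals are disjoint, so $|\hat R_n(x^1)|\ge k/2$. Averaging over the design gives (10).

(ii) Take $\eta=\epsilon$, $k=1$ and $J=\lfloor\min\{\epsilon/(4\alpha),2/\epsilon\}\rfloor\ge1$. Each $\hat R_n(x^j)$, $1\le j\le J$, has standard normal mass at least $1-2\alpha/\epsilon\ge1/2$. Since it is an interval, its closure contains $0$. If $(j,1)$ is covered, the closure also contains $M$. The covered design points have total $G_0$-mass at least
$$J\epsilon/4\ge\min\{\epsilon^2/(32\alpha),1/4\}.$$
This proves (ii). ∎

**Proof of Theorem 5.** (i) The upper bound is Theorem 3 with $\eta=\epsilon$. Since $1-3\delta>\delta$, Theorem 4(i) gives
$$L_n\ge(2-\epsilon)q_{\alpha/(1-\epsilon/2)}+\frac{\epsilon^2}{16\alpha}-\frac\epsilon4\ \ge\ q_{4\alpha/3}+\frac{\epsilon^2}{16\alpha}. \tag{17}$$
Finally, $q_{4\alpha/3}\ge cq_\alpha$.

(ii) Suppose a valid procedure has the finite length guarantee $L$. Use uncontaminated data whose design gives mass $4\alpha/(p-1)$ to each of $x^1,\dots,x^{p-1}$, and the rest to $x^0$. Draw the regression values at $x^1,\dots,x^{p-1}$ independently and uniformly from $[-M,M]$, with value zero at $x^0$.

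The expected number of observations away from $x^0$ is $4\alpha n\le(p-1)/8$. With probability at least $3/4$, at least half of these $p-1$ design points are therefore unobserved. Their total mass is then at least $2\alpha$.

Given the sample, the regression values at the unobserved points are still uniform. On $\{\mathrm{len}(\hat R_n)\le L\}$, the $H_0$-mass covered at those points thus has conditional mean at most $L/(2M)$. By Markov's inequality, $\mathrm{err}(\hat R_n)>\alpha$ with probability at least
$$\frac34-\delta-\frac L{2M\alpha}.$$
For large $M$ this exceeds $\delta$, which contradicts validity.

(iii) As $\epsilon\to0$, $q_{\alpha/(1-\epsilon/2)}/q_\alpha\to1$ uniformly over $\alpha\le1/4$. The first inequality in (17) gives
$$\frac{L_n}{2q_\alpha}\ge1-o(1)+\frac{\epsilon^2}{32\alpha q_\alpha}.$$
This proves necessity. It remains to show that $L_n\le2q_\alpha\{1+o(1)\}$ when $\epsilon^2=o(\alpha q_\alpha)$.

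By passing to subsequences, we may assume that $\alpha$ is bounded away from zero or tends to zero. In the first case Theorem 1(i) applies, since $\epsilon+r\to0$.

In the second case use (9), with the notation of the proof of Theorem 3. We have $t_0\sim q_\alpha$ and $q_\alpha^2\sim2\log(1/\alpha)$. Since $\epsilon/\alpha=o(\sqrt{q_\alpha/\alpha})$,
$$t_1^2\le\{3/2+o(1)\}\log(1/\alpha).$$
Eventually, then, $t_1\le t_0-1$. By (13), the second set in (14) lies inside the first whenever $D(x)\le1/4$. The other $x$ have probability at most $4\mathcal D$. Hence
$$\mathrm{len}(\hat R_n)\le\frac{\hat s}{\sigma_0}\left(2t_0+8t_1\mathcal D+\frac{15\mathcal D}\gamma\right).$$
By (3), (12) and (16), we have $\hat s/\sigma_0\to1$, $\mathcal D\to0$ and $\mathcal D/\gamma=o(q_\alpha)$. These limits are uniform in $H_0$ and $H$ on the event of Theorem 2(i). The bound is therefore $2q_\alpha\{1+o(1)\}$. ∎

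**Proof of Theorem 6.** Among strips of half-width $t$, choose one for each possible trace on the first $m$ observations. This gives $N\le n^{3p}$ strips. Let $S$ be the one with the same trace as $S_0=S(\beta_0,t)$.

We use the following net bound (Blumer et al., 1989). Suppose a class of sets has at most $T$ traces on any $2m$ points, and $m\tau\ge8$. Then the probability that some member of mass above $\tau$ contains none of $m$ independent observations is at most $2T\,2^{-m\tau/2}$.

Apply this to the symmetric differences of strips with $S_0$, with $\tau=\alpha/8$. With probability at least $1-\delta/2$ we get $H(S\triangle S_0)\le\alpha/8$. Since $H_0\le2H$, it follows that
$$H_0(S^c)\le\alpha/2,\qquad H(S^c)\le\epsilon+\alpha.$$

Run (6)–(7) on the indicators of the chosen strips, with $\gamma=\alpha/\{64(\epsilon+\alpha)\}$. Call the result $V(x,y)\in[0,1]$, and put $\hat R_n=\{V\ge\gamma\}$. Observe that $1-\Psi(V,1_S)$ equals $\gamma(1-V)/\{(1-\gamma)V+\gamma\}$ on $S$, and $-\gamma/(1-\gamma)$ off $S$. Lemma 3 with $\zeta=\delta/2$ therefore gives
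$$b:=E_H\left[1_S\,\frac{1-V}{(1-\gamma)V+\gamma}\right]\le2(\epsilon+\alpha)+\frac{Cd}{\gamma n}\le4(\epsilon+\alpha),$$
where the last step uses the condition on $n$.

On $\{V<\gamma\}$, the fraction in this expectation is at least $1/(4\gamma)$. Hence
$$\mathrm{err}(\hat R_n)\le H_0(S^c)+8\gamma b\le\alpha.$$

For the length, fix any $(x,y)$. The strips containing $(x,y)$ have their sections at $x$ inside $[y-2t,y+2t]$. The other strips have total weight $1-V(x,y)$ in the mixture, and each section has length $2t$. Markov's inequality gives
$$|\hat R_n(x)|\le4t+2t\{1-V(x,y)\}/\gamma.$$
The denominator in the definition of $b$ is at most one, so $E_{H_0}(1-V)\le2b+\alpha/2$. Taking expectations under $H_0$,
$$E_{G_0}|\hat R_n(x)|\le4t+Ct(\epsilon+\alpha)^2/\alpha\le Ct(1+\epsilon^2/\alpha).$$
This completes the proof. ∎
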